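# A Short Convergence Proof for the Directional Halley Method in $n$ Variables

Claude

*Autonomous unpublished manuscript*

Levin and Ben-Israel showed that, under a Kantorovich-type condition, the directional Halley method for a three times differentiable $f:\mathbb R^n\to\mathbb R$ converges cubically to a zero, both for nearly constant directions and for gradient directions. We give one short, self-contained proof of both cases, with the same constants. It rests on the fact that a Halley step does not pass a zero of the quadratic Taylor polynomial, and it needs no auxiliary scalar iteration. Two sign conditions, tacit in the original statements, are made explicit, and examples show that they cannot be omitted.

## 1. Introduction

Throughout, vectors carry the Euclidean norm and derivatives the induced norms. For $f:\mathbb R^n\to\mathbb R$, the *directional Halley method* of Levin and Ben-Israel [4] seeks a solution of $f(\mathbf x)=0$ by the iteration

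$$
\mathbf x^{k+1}:=\mathbf x^k-\frac{f(\mathbf x^k)}{\nabla f(\mathbf x^k)\cdot\mathbf d^k-\dfrac{f(\mathbf x^k)\;\mathbf d^k\cdot f''(\mathbf x^k)\mathbf d^k}{2\,\nabla f(\mathbf x^k)\cdot\mathbf d^k}}\;\mathbf d^k,\qquad k=0,1,\dots \tag{1}
$$

This is the scalar Halley step for $t\mapsto f(\mathbf x^k+t\mathbf d^k)$ at $t=0$. It is unchanged if $f$ or $\mathbf d^k$ is multiplied by a nonzero constant, so we take $\|\mathbf d^k\|=1$.

The main result of [4] is that (1) converges cubically when $|f(\mathbf x^0)|$ is small enough in an explicit sense, for

- directions that stay in a cone about $\nabla f(\mathbf x^0)$, [4, Theorem 1], and
- the gradient directions $\nabla f(\mathbf x^k)$, [4, Theorem 2].

The proofs follow Yao [7]. They run a second Halley iteration on a quadratic $\varphi$, show that it majorizes (1), and quote its rate of convergence. Majorizing Halley sequences are also the tool of Ling and Xu [5], for operators with invertible derivative, and of Roubal and Valdman [6], for generalized equations. Directional methods of Chebyshev type are treated in [1] by recurrent relations.

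We keep the quadratic $\varphi$ of [4], but evaluate it at the distance $s_k$ that the iterates have actually traveled. The induction then reduces to showing that $s_k$ does not pass the first zero of $\varphi$ and that

$$|f(\mathbf x^k)|\le\varphi(s_k).$$

The closest precedent we know is the simplified proof of the Newton–Kantorovich theorem by Ferreira and Svaiter [3]. They use the regions $\{\|\mathbf x-\mathbf x^0\|\le t,\ \|f(\mathbf x)\|\le\varphi(t)\}$, with $t$ advanced by a scalar Newton iteration.

The scalar facts we need, collected and proved in Lemma 1, are essentially known. For the monotone behavior of Halley's method on polynomials with only real zeros, see Davies and Dawson [2]. The discriminant argument is applied to a majorant in [5, Lemma 4], and the residual formula appears in [4, (21)–(22)]. Our contribution is to apply these facts to the Taylor polynomial of $f$ itself, which makes the second iteration unnecessary.

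The theorem is proved in § 2, and the proof is compared with earlier ones in § 3. The two appendices are not used in the proof.

## 2. The method (1) with nearly constant or gradient directions

We begin with one Halley step for a quadratic.

**Lemma 1.** *Let $Q(t)=F-at+\frac b2t^2$ with $F,a>0$, and suppose that $Q(\rho)\le0$ for some $\rho\ge0$. Then the Halley step $h:=F\big/\big(a-\frac{Fb}{2a}\big)$ is defined, and*

$$0<h\le\frac{4F}{3a},\qquad h\le\rho,\qquad Q(h)=F\Big(\frac{bh}{2a}\Big)^2\ge 0 .$$

*Proof.* Since $Q$ has a real zero, $2Fb\le a^2$. The denominator of $h$ is therefore at least $\frac34a$, which gives the first claim. Put $c:=b/(2a)$. Then $a/F=1/h+c$, and so

$$Q(t)=F-at(1-ct)=F\Big[1-\Big(\frac th+ct\Big)(1-ct)\Big].$$

Taking $t=h$ gives $Q(h)=Fc^2h^2$. For $0\le t<h$, the two factors inside the square brackets have sum $1+t/h\in[1,2)$, so their product is less than $1$ and $Q(t)>0$. Hence $\rho\ge h$. $\square$

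**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be three times differentiable and let $\mathbf x^0\in\mathbb R^n$. Let $L>0$ and $B,M,N\ge0$ satisfy $MLB<2$ and*

$$T:=CLB<\frac12,\qquad\text{where}\quad C:=\sqrt{M^2+\frac23\,\frac{N}{L\,(1-\frac12MLB)}}\,. \tag{2}$$

*Put*

$$q:=\frac{1-\sqrt{1-2T}}{1+\sqrt{1-2T}},\qquad r:=(1+q)B,\qquad X_0:=\{\mathbf x:\|\mathbf x-\mathbf x^0\|\le r\},$$

*and suppose that*

$$|f(\mathbf x^0)|\le\frac BL,\qquad\|\nabla f(\mathbf x^0)\|\ge\frac1L,\qquad \|f''\|\le M\ \text{ and }\ \|f'''\|\le N\ \text{ on }X_0 .$$

*For each $k$, let the unit vector $\mathbf d^k$ satisfy one of the conditions*

$$|\nabla f(\mathbf x^0)\cdot\mathbf d^k|\ge 1/L, \tag{3a}$$

$$\mathbf d^k=\nabla f(\mathbf x^k)/\|\nabla f(\mathbf x^k)\|. \tag{3b}$$

*Then:*

- *(a) The iterates (1) are defined and belong to $X_0$.*
- *(b) They converge to a point $\mathbf x^*\in X_0$ with $f(\mathbf x^*)=0$.*
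- *(c) The convergence is at least cubic: there are constants $\beta,\gamma$ and $0<\theta<1$ such that, for all $k$,*

$$\|\mathbf x^k-\mathbf x^*\|\le\beta\,\theta^{3^k}\qquad\text{and}\qquad\|\mathbf x^{k+1}-\mathbf x^*\|\le\gamma\,\|\mathbf x^k-\mathbf x^*\|^3 .$$

Note: Taking (3b) for all $k$ gives [4, Theorem 2]. In [4, Theorem 1] the directions satisfy $\nabla f(\mathbf x^0)\cdot\mathbf d^k\ge\nabla f(\mathbf x^0)\cdot\mathbf d^0\ge1/L$, which implies (3a). We read $\nabla f(\mathbf x^0)\cdot\mathbf d^0$ and $1-\frac12MLB$ in [4] as positive. The proofs there use these signs, and the statements fail without them, see Appendix A.

*Proof.* Let

$$\varphi(s):=\frac C2s^2-\frac sL+\frac BL,\qquad\delta:=\frac{\sqrt{1-2T}}L>0 .$$

From $r=2B/(1+\sqrt{1-2T})$ we get $\varphi(r)=0$, $\varphi'(r)=-\delta$ and $r\le2B$. By (2), $C^2-M^2\ge 2N/(3L)$. Hence $C\ge M$ and

$$\tfrac13Nr\le\tfrac23NB\le LB\,(C^2-M^2)\le2T\,(C-M)\le C-M. \tag{4}$$

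Write $F_k:=|f(\mathbf x^k)|$, $h_k:=\|\mathbf x^{k+1}-\mathbf x^k\|$ and $s_k:=h_0+\dots+h_{k-1}$, with $s_0:=0$.

*Proof of (a).* We show by induction that $\mathbf x^k$ is defined and

$$s_k\le r,\qquad F_k\le\varphi(s_k). \tag{5}$$

For $k=0$ this is a hypothesis. Assume (5) for some $k$, and drop the index $k$. Then $\|\mathbf x-\mathbf x^0\|\le s\le r$, so $\mathbf x\in X_0$ and $\|\nabla f(\mathbf x)-\nabla f(\mathbf x^0)\|\le Ms\le Cs$. Under either (3a) or (3b) it follows that

$$a:=|\nabla f(\mathbf x)\cdot\mathbf d|\ \ge\ \frac1L-Cs\ =\ -\varphi'(s)\ \ge\ \delta . \tag{6}$$

If $F=0$, the step is zero and (5) persists. Otherwise, change the signs of $f$ and $\mathbf d$ if necessary, so that $f(\mathbf x)=F$ and $\nabla f(\mathbf x)\cdot\mathbf d=-a$. The quadratic Taylor polynomial of $t\mapsto f(\mathbf x+t\mathbf d)$ is then $Q(t)=F-at+\frac b2t^2$, with $|b|\le M$. By (4), (5) and (6), for $0\le t\le r$,

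$$Q(t)+\frac N6t^3\ \le\ \varphi(s)+\varphi'(s)\,t+\frac C2t^2\ =\ \varphi(s+t). \tag{7}$$

In particular $Q(r-s)\le\varphi(r)=0$. By Lemma 1, the next iterate is defined and equals $\mathbf x+h\mathbf d$, where $0<h\le r-s$ and $Q(h)\ge0$. Thus $s+h\le r$, and the whole step lies in $X_0$. Taylor's theorem and (7) now give

$$|f(\mathbf x+h\mathbf d)|\ \le\ Q(h)+\frac N6h^3\ \le\ \varphi(s+h). \tag{8}$$

This proves (5) for $k+1$.

*Proof of (b).* By (5), $\sum_k h_k\le r$, so the iterates converge to some $\mathbf x^*\in X_0$. Lemma 1, (6) and (8) give

$$h_k\le\frac{4}{3\delta}F_k,\qquad F_{k+1}\le\frac{M^2}{4\delta^2}F_kh_k^2+\frac N6h_k^3, \tag{9}$$

and both inequalities are trivial if $F_k=0$. Since $h_k\to0$ and $F_k\to|f(\mathbf x^*)|$, the second one yields $f(\mathbf x^*)=0$.

*Proof of (c).* By (9), $F_{k+1}\le K^2F_k^3$ for some constant $K>0$. Choose $m$ with $KF_m\le\frac12$. For $k\ge m$ we then have $KF_k\le2^{-3^{k-m}}$ and $F_{k+1}\le\frac14F_k$, whence

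$$\|\mathbf x^k-\mathbf x^*\|\le\sum_{j\ge k}h_j\le\frac4{3\delta}\sum_{j\ge k}F_j\le\frac2\delta F_k .$$

This gives the first estimate for $k\ge m$, with $\theta:=2^{-3^{-m}}$. With $G:=\max_{X_0}\|\nabla f\|$ we have $F_k\le G\|\mathbf x^k-\mathbf x^*\|$. So, for $k\ge m$,

$$\|\mathbf x^{k+1}-\mathbf x^*\|\le\frac2\delta K^2F_k^3\le\frac{2K^2G^3}\delta\,\|\mathbf x^k-\mathbf x^*\|^3 .$$

Enlarging the constants covers the finitely many $k<m$, because $\mathbf x^k=\mathbf x^*$ implies $\mathbf x^{k+1}=\mathbf x^*$. $\square$

**Remark 1.** The formula for $C$ was used only to obtain $M+\frac13Nr\le C$. Theorem 1 therefore remains true with

$$C:=M+\tfrac23NB$$

in (2), and with $T,q,r,X_0$ computed from this value. By (4), this value is at most the original one whenever (2) holds, so the condition is weaker and the ball is no larger. For example, $L=B=1$ and $M=N=\frac14$ now give $T=\frac5{12}$, while the original formula gives $T=\sqrt{85/336}>\frac12$.

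## 3. Comparison of proofs

The proofs in [4], [5] and [6] compare two *iterations*. One must first know that the scalar Halley sequence of the majorant increases, stays below the first zero, and converges cubically. This is quoted in [4] and [6], and proved in [5, Lemmas 4–6]. One must then bound the ingredients of the vector step by their scalar counterparts. That induction carries four inequalities in [4, (20a)–(20d)] and five in [5, Lemma 9]. In [4], matching the two residuals also requires the monotonicity of $\varphi/(\varphi')^2$ and the precise form of $C$.

The proof in § 2 compares two *polynomials*, term by term, in (7). Since (7) holds for every step length up to $r$, it can be used twice:

- at $t=r-s$, it shows that the step is defined and stays in the ball;
- at $t=h$, it bounds the new residual.

Halley's formula enters only through Lemma 1, and the rate is read off from (9). The only outside results used are the mean value inequality and Taylor's theorem.

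The saving comes from keeping track of the sign of $Q$. This is possible because $f$ is real valued, and we make no claim about the operator equations of [5]–[7].

## 4. Conclusions

Both convergence theorems of [4], with their tacit sign conditions, follow from Lemma 1 and inequality (7). Under the hypotheses of Theorem 1, the same argument

- lets the two kinds of direction be mixed from step to step,
- bounds each error by a constant times the cube of the preceding one, and
- allows $C$ to be replaced by $M+\frac23NB$.

## Appendix A: The two sign conditions

**Example A.1** (the condition $MLB<2$). Take $f(x)=1+\omega^{-1}\sin\omega x$ on $\mathbb R$, with $\omega>\frac{10}3$, $x^0=0$, $d^k=1$ and $L=B=1$. On any interval $[-r,r]$ with $r\ge1$, the suprema of $|f''|$ and $|f'''|$ are $M=\omega$ and $N=\omega^2$. Thus $MLB>2$, and the formula in (2) gives

$$C^2=\omega^2\,\frac{3\omega-10}{3\omega-6}.$$

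For $\omega$ close to $\frac{10}3$ we get $0<T<\frac12$, so all the other hypotheses hold. But $f$ has no zero.

**Example A.2** (the orientation of $\mathbf d^0$ in [4, Theorem 1]). Take $f(\mathbf x)=1+4x_1+x_1^2$ on $\mathbb R^2$, with $\mathbf x^0=\mathbf 0$ and $L=B=\frac14$. Then $M=C=2$, $N=0$ and $T=\frac18$. The direction $\mathbf d^0=(-1,0)$ has $\nabla f(\mathbf x^0)\cdot\mathbf d^0=-1/L$ and makes the angle $\pi$ with the gradient, so the angle condition [4, (16)] allows any $\mathbf d^1$. We find $\mathbf x^1=(-\frac4{15},0)$ and $f(\mathbf x^1)=\frac1{225}$. For $\mathbf d^1=(0,1)$ the next step is undefined.

## Appendix B: An explicit bound

A majorizing sequence also supplies explicit constants for the rate. These are not part of the theorems of [4], but the estimates of § 2 yield such constants too. The bound below has the classical form of the Halley residuals of a quadratic. By (9), it also bounds the steps.

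**Proposition 1.** *Under the hypotheses of Theorem 1, with $C>0$ given by (2),*

$$|f(\mathbf x^k)|\le\frac{2\delta^2}C\,\frac{q^{3^k}}{\big(1-q^{3^k}\big)^2},\qquad k=0,1,\dots$$

*Proof.* Once a residual vanishes, so do all later ones, and we need only consider positive residuals. Use the notation of the proof of (a), and put $\alpha:=\sqrt{\delta^2+2CF}$. Since $(\varphi')^2=\delta^2+2C\varphi$, (5) and (6) give $\alpha\le-\varphi'(s)\le\min\{a,1/L\}$. Also $F\le B/L$, which gives $F/\alpha^2\le LB$. From $h\le F\big/\big(\alpha-\frac{MF}{2\alpha}\big)$ we therefore get

$$h\le\frac F{\alpha^2L\,(1-\frac12MLB)}\qquad\text{and}\qquad h\le\frac{2\alpha F}{2\alpha^2-CF}.$$

By (8), Lemma 1, and these two bounds in turn,

$$F_{k+1}\le h^2\Big(\frac{M^2F}{4\alpha^2}+\frac{Nh}6\Big)\le\frac{C^2Fh^2}{4\alpha^2}\le\frac{C^2F^3}{(2\delta^2+3CF)^2}.$$

Define $u_k>0$ by $F_k=\delta^2/(2C\sinh^2u_k)$. The last display says that

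$$\sinh u_{k+1}\ge4\sinh^3u_k+3\sinh u_k=\sinh3u_k .$$

Moreover $\sinh^2u_0\ge(1-2T)/(2T)=(1-q)^2/(4q)$, that is, $e^{-2u_0}\le q$. Hence $e^{-2u_k}\le q^{3^k}$, which is equivalent to the stated bound. $\square$
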